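# Limits of Polynomial-Time Multi-User MIMO Scheduling with Hybrid Channel Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang, Prasad and Rangarajan gave a near-optimal frame-based policy for scheduling user pairs with coarse current and fine delayed channel state information at the transmitter (CSIT). It allows arbitrary fixed precoder mappings, but uses a Markov Decision Process with $2^{\Theta(N^2)}$ states for $N$ users. We ask how much of this guarantee survives when the computation and the frame length must be polynomial. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such scheduler guarantees more than a fraction $1-1/e$ of the optimal sum rate over all channel laws and mappings. This holds even with two antennas and identically distributed users. With constantly many feedback bits per user and user-specific codewords, no guarantee above $2/e$ is possible. The bound $1-1/e$ persists, and is attained, if the slots of an interval may serve different pairs and the pending transmissions are pooled with the same mean number. Without these two freedoms we attain $1/3$.

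**Keywords:** Channel State Information, Frame-based Policy, Hardness of Approximation, Markov Decision Process, Multi-User MIMO

## I. Introduction

Outdated CSIT is useful in the multi-user MIMO downlink because it lets the base station (BS) reconstruct the interference that a user has overheard [2]. It can also be combined with coarse current CSIT [3]. Ouyang, Prasad and Rangarajan [1] studied the resulting scheduling problem when fine CSIT comes only from the scheduled users. In their model every user pair has one pending transmission. Scheduling the pair completes that transmission and starts another, so each decision affects both present and future rates.

The policy of [1] solves, in every frame, a linear program (LP) over the joint states of all pairs. Its authors name an efficient reduction of this state space as their foremost open issue. General results on bandits do not settle it. The hardness theorem of [4] and the approximations of [5] concern restless arms, whereas an unscheduled pair keeps its pending transmission. In contextual blocking bandits [6], playing an arm blocks it but does not store the context.

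The closest algorithmic work is on stationary bipartite matching. Aouad and Sarıtaç [7] obtained the ratio $1-1/e$ there, and AmaniHamedani, Aouad, Pollner and Saberi [8] simplified and improved it. Our pooled policy uses the selection rule and the Poisson calculation of [8, Sec. 2]. In those works supply and demand arrive independently, and the analysis rests on stochastic domination. Here one channel realization both creates and consumes a pending transmission, and the number pending is constrained, so a different comparison is needed.

Our contributions are as follows. The impossibility results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and are worst-case over the channel laws and precoder mappings allowed in [1].

- An efficient scheduler that keeps, on average, $B$ times as many pending transmissions as [1] cannot guarantee more than $1-e^{-B}$ of the optimum of [1]. The codebooks grow with the instance in this result.
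- For the policies of [1], a barrier of $2/e$ remains when each user has its own codebook of constant size. This constant arises because a pending transmission is shared by exactly two users.
- A pooled policy, which may start a transmission for one pair while completing one for another, attains $1-e^{-B}B^B/B!$. This is optimal for $B=1$ and tends to one as $B$ grows. Under the exact rules of [1] we attain $1/3$. Both guarantees extend to concave utilities.

Throughout, $[L]=\{1,\dots,L\}$, $(x)^+=\max\{x,0\}$, and $\mathbf 1$ is the all-ones vector.

## II. System Model and Problem Formulation

### A. Pending transmissions and rates

We recall the model of [1]. A BS with $M_t$ antennas serves $N\ge3$ single-antenna users, which form $m=N(N-1)/2$ pairs. The channels $\mathbf h_u[k]$ are independent across users and i.i.d. across intervals $k$. Each interval has three slots, and the noise has unit variance.

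At the start of interval $k$ the BS sees the coarse estimates $\omega[k]=(\hat{\mathbf h}_u[k])_{u\in[N]}$. At its end the BS obtains fine estimates $\breve{\mathbf h}_u[k]$ from the two users served in slot 1. All estimates lie in finite codebooks.

The BS *starts* a transmission for $\{u,v\}$ by sending $\mathbf W_u\mathbf s_u+\mathbf W_v\mathbf s_v$ in slot 1 of an interval $\kappa$. It *resolves* that transmission in slots 2 and 3 of a later interval by sending
$$\mathbf z_2\,\breve{\mathbf h}_u[\kappa]\mathbf W_v\mathbf s_v\qquad\text{and}\qquad \mathbf z_3\,\breve{\mathbf h}_v[\kappa]\mathbf W_u\mathbf s_u .$$
The precoders are arbitrary fixed mappings of the available estimates of the two users, subject to a per-slot power limit $P$.

With Gaussian symbols, optimal filtering and rateless coding, the rate of $u$ is one third of the mutual information between $\mathbf s_u$ and its three observations. Here $\mathbf s_v$ is treated as noise, and the rate is averaged given the estimates. Our algorithms apply equally to the other rate expressions in [1].

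The *type* $i$ of a pending transmission consists of its pair $a(i)$ and the four estimates from its starting interval. Let $\mathcal I_a$ be the set of types of pair $a$. The total number of types is
$$K=m\,|\mathcal C_{\rm coarse}|^2|\mathcal C_{\rm fine}|^2 .$$
Starting a transmission for $a$ under $\omega$ produces type $i\in\mathcal I_a$ with probability $P(i|\omega)$. Resolving type $i$ under $\omega$ gives a rate vector $\mathbf R(i,\omega)\ge0$, in units such that $\mathbf 1^T\mathbf R\le1$.

Both quantities depend on only two coordinates of $\omega$. Their tables and the laws of the coarse estimates, with rational entries, form the input. The number of entries is polynomial in $N$ and the codebook sizes.

### B. Policies and throughput regions

A *single-pending* policy is a policy in the sense of [1]. Every pair has exactly one pending transmission. In every interval one pair is selected, its transmission is resolved, and a new one is started for it. Let $\Lambda_0$ be the closed convex hull of the limit points of the mean throughput vectors of these policies.

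A *pooled* policy resolves at most one transmission and starts at most one in each interval, possibly for different pairs. A pair may have several pending transmissions, and any of them may be discarded for zero rate. The slots, the rate expressions and the amount of fine feedback are unchanged.

Let $S[k]$ be the multiset of transmissions pending just before $\omega[k]$ is revealed. The *storage* over $T$ intervals is
$$\frac1T\sum_{k=0}^{T-1}E|S[k]| .$$
Let $\Lambda(D)$ be the throughput region of pooled policies whose storage has limit superior at most $D$. A single-pending policy is a pooled policy with storage $m$, so $\Lambda_0\subseteq\Lambda(m)$.

### C. Efficient frame schedulers

An *efficient scheduler with ratio $\alpha$ against $\Lambda$* is a randomized algorithm that receives the system, rational weights $\mathbf q\in[0,1]^N$ and $\epsilon>0$. It chooses a frame length $T$ and, from any initial state, achieves
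$$\frac1T\sum_{k=0}^{T-1}E\big[\mathbf q^T\mathbf R[k]\big]\ \ge\ \alpha\max_{\mathbf r\in\Lambda}\mathbf q^T\mathbf r-\epsilon. \tag{1}$$
Both $T$ and the expected running time must be polynomial in the input size and $1/\epsilon$. The bound on $T$ prevents a scheduler from hiding an exhaustive search in a long transient.

## III. Limits of Efficient Scheduling

### A. A family of two-antenna systems

Fix positive integers $C,L$ and a rational $\eta\in(0,1)$. For every ordered pair of users $(u,v)$ and all labels $\ell,\ell'\in[L]$, fix a set $X_{uv}(\ell,\ell')\subseteq[C]$. Put
$$M_t=2,\qquad P=4,\qquad p=\frac{\eta}{5L^2N}.$$
Let $g_u=1$ if the sets do not depend on $(u,v)$, and $g_u=u$ otherwise. In each interval, user $u$ is in one of two conditions.

- With probability $p$ it is *active*. Then $\mathbf h_u=\hat{\mathbf h}_u=\breve{\mathbf h}_u=(c,0)$, with $c$ uniform on $[C]$.
- Otherwise it is *idle*. Then $\mathbf h_u=\breve{\mathbf h}_u=\ell_ug_u(1,\varsigma_u)$ and $\hat{\mathbf h}_u=g_u(1,\varsigma_u)$. The label $\ell_u\in[L]$ and the sign $\varsigma_u=\pm1$ are independent and uniform.

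A transmission for $\{u,v\}$ is *useful* if it was started with both users idle and of opposite signs. In that case $\mathbf W_u$ has first column $(1,-\varsigma_u)^T$ and second column zero, and likewise for $v$. For all other transmissions the precoders are zero.

A useful transmission with labels $(\ell_u,\ell_v)$ *serves* $u$ in a later interval if $v$ is idle and $u$ is active with $c\in X_{uv}(\ell_u,\ell_v)$. In that case the beam multiplying $\breve{\mathbf h}_v\mathbf W_u\mathbf s_u$ is $\big(1/(2\ell_vg_vc),\,0\big)^T$. Otherwise this beam is zero.

The past coarse estimates reveal $g_u$ and $g_v$, so one mapping works for all pairs. We measure rates in units of $1/3$ bit.

Let $\gamma_u$ be the fraction of $[C]$ covered by the sets $X_{uv}(\ell_u,\ell_v)$ of the useful pending transmissions that involve $u$.

**Lemma 1.** *(i) Under any pooled policy, the expected sum rate of an interval, given the past, is at most $p\sum_u\gamma_u$.*

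*(ii) Suppose that each pair, with one exception, can be assigned two labels so that these $m-1$ transmissions give $\gamma_u=1$ for all $u$. Then $\max_{\mathbf r\in\Lambda_0}\mathbf 1^T\mathbf r\ge(1-\eta)Np$.*

*Proof:* See Appendix A.

### B. Hardness results

**Theorem 1.** *Fix $B>0$ and $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient pooled scheduler with storage at most $Bm$ has ratio $1-e^{-B}+\delta$ against $\Lambda_0$. This holds even for $\mathbf q=\mathbf 1$, $M_t=2$ and identically distributed users. In particular, no efficient single-pending scheduler has ratio $1-1/e+\delta$.*

*Proof:* See Appendix B.

The codebooks in Theorem 1 grow with the instance. The next result needs only a constant number of feedback bits per user.

**Theorem 2.** *For every $\delta>0$ there is a constant $b$ with the following property. Consider systems with $M_t=2$ in which each user's estimates take at most $2^b$ values, possibly different for different users. On these systems it is NP-hard to approximate $\max_{\mathbf r\in\Lambda_0}\mathbf 1^T\mathbf r$ within a factor $2/e+\delta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient single-pending scheduler has ratio $2/e+\delta$ against $\Lambda_0$ on them.*

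*Proof:* See Appendix C.

The proof uses Feige's partition systems [9]. Each pending transmission can be tailored to one of its two users, but essentially not to both. A user favored by a fraction $x$ of its transmissions has coverage at most about $1-(1-x)e^{x-1}$. The best arrangement ranks the users, which makes $x$ uniform on $[0,1]$, and the average is then $2/e$.

## IV. Efficient Frame-Based Policies

### A. A relaxation without joint states

Fix $\mathbf q$ and put $w_i(\omega)=\mathbf q^T\mathbf R(i,\omega)\in[0,1]$. The variables are occupancies $n_i\in[0,1]$, starting probabilities $x_a(\omega)\ge0$ and resolving probabilities $y_i(\omega)\ge0$. For every $\omega$ they satisfy
$$y_i(\omega)\le n_i,\qquad \sum_iy_i(\omega)\le1,\qquad \sum_ax_a(\omega)\le1. \tag{2}$$
With $Y_i=E\,y_i(\omega)$ and $b_i=E[x_{a(i)}(\omega)P(i|\omega)]$, we maximize
$$E\sum_iw_i(\omega)y_i(\omega)-\sum_i(Y_i-b_i)^+. \tag{3}$$
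There are two versions, and we use their names for their optimal values too.

- $\mathrm{LP}(D)$ adds the constraint $\sum_in_i\le D$.
- $\mathrm{LP}_0$ adds $\sum_{i\in\mathcal I_a}n_i\le1$ and $x_a(\omega)=\sum_{i\in\mathcal I_a}y_i(\omega)$ for all $a$ and $\omega$.

**Lemma 2.** *$\max_{\Lambda(D)}\mathbf q^T\mathbf r\le\mathrm{LP}(D)$ and $\max_{\Lambda_0}\mathbf q^T\mathbf r\le\mathrm{LP}_0$.*

There are still exponentially many values of $\omega$, so we sample. Given a list of $M$ independent copies of $\omega$, introduce variables $(x,y)$ for each position and replace expectations by list averages. Let $\hat F(\mathbf n)$ be the optimal value with $\mathbf n$ held fixed, and let $F(\mathbf n)=E\hat F(\mathbf n)$.

**Lemma 3.** *In either version, for a suitable $M$ polynomial in $K$ and $1/\epsilon$, one can compute in polynomial time a random feasible $\mathbf n$ such that $E\,F(\mathbf n)$ is at least the LP value minus $\epsilon$.*

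*Proof of Lemmas 2 and 3:* See Appendix D.

Fix this $\mathbf n$ for the frame. In each interval the scheduler inserts the observed $\omega$ at a uniformly random position among $M-1$ simulated copies, a device borrowed from mechanism design [12]. Call the list with its marked position $\xi$.

The scheduler solves the sampled program by a deterministic method that ignores the mark. Write $x_a(\xi),y_i(\xi)$ for the solution at the marked position, and $\hat Y_i,\hat b_i$ for the list averages. The mark is independent of the list, so
$$E[y_i(\xi)\mid\text{list}]=\hat Y_i,\qquad E[x_{a(i)}(\xi)P(i|\omega)\mid\text{list}]=\hat b_i, \tag{4}$$
$$F(\mathbf n)=E\sum_iw_i(\omega)y_i(\xi)-E\sum_i(\hat Y_i-\hat b_i)^+. \tag{5}$$
From now on $Y_i=E\,y_i(\xi)$, and $0/0=0$.

Both policies below use a virtual time in which the intervals are the points of a rate-one Poisson process. Further independent rate-one clocks trigger bookkeeping steps between intervals. Only the order of these events matters, so they are easy to simulate, and they use no air time.

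### B. The pooled policy

Fix an integer $B\ge1$ and use the pooled relaxation. If $\hat Y_i>\hat b_i$, scale $y_i$ down at all positions until equality holds. This does not reduce the objective, because $w_i\le1$. We may therefore assume $\hat Y_i\le\hat b_i$.

Put $c_i(\xi)=y_i(\xi)/(Bn_i)$. A pending transmission $j$ inherits $c_j$ and $w_j$ from its type. Given the pending multiset $S$, distribute at most one unit of probability in decreasing order of $w_j$, giving each $j$ as much as possible up to $c_j(\xi)$. Call the amounts $\sigma_j(S,\xi)$.

The policy starts each frame by discarding everything, and then acts as follows.

1. In each interval it resolves at most one transmission, choosing $j$ with probability $\sigma_j(S,\xi)$.
2. Independently given $\xi$, it starts a transmission for pair $a$ with probability $x_a(\xi)$. On learning its type $i$, it keeps it with probability $\hat Y_i/\hat b_i$.
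3. Each pending $j$ has a clock. When the clock rings, the policy simulates a fresh $\xi'$ and discards $j$ with probability $c_j(\xi')-\sigma_j(S,\xi')$.

By (4), type $i$ enters at rate $Y_i$ in every state. By rules 1 and 3, each of its copies leaves at rate $\mu_i=Y_i/(Bn_i)$ in every state.

The type counts are nevertheless dependent, since an entry and a departure can coincide. The key fact is that this dependence can only help. Say that $f:\mathbb N^K\to\mathbb R$ has *diminishing returns* if
$$f(S+i+j)-f(S+i)-f(S+j)+f(S)\le0$$
for all $S$ and all types $i,j$, including $i=j$.

**Proposition 1.** *Let $S_t$ be the state at virtual time $t$. Let $S_t^\circ$ have independent Poisson coordinates with means $Bn_i(1-e^{-\mu_it})$. Then $ES_t=ES_t^\circ$, and $Ef(S_t)\ge Ef(S^\circ_t)$ for every bounded $f$ with diminishing returns.*

**Theorem 3.** *Fix an integer $B\ge1$. For every system and every integer $D\ge1$, the pooled policy, with suitable parameters, is an efficient scheduler with storage at most $BD$. Its ratio against $\Lambda(D)$ is*
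$$\alpha_B=1-\frac{e^{-B}B^B}{B!}\ \ge\ 1-\frac1{\sqrt{2\pi B}} .$$

*Proof of Proposition 1 and Theorem 3:* See Appendix E.

The constant $\alpha_B$ is the familiar Poisson correlation gap [17]. Taking $D=m$ and comparing with Theorem 1 gives our main conclusion.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The best ratio of an efficient pooled scheduler with storage $N(N-1)/2$ is exactly $1-1/e$, against either $\Lambda_0$ or $\Lambda(m)$. For ratio $1-\delta$ against $\Lambda_0$, the storage must be multiplied by at least $\ln(1/\delta)$, and the factor $\lceil1/(2\pi\delta^2)\rceil$ suffices.*

### C. A single-pending policy

Here we use $\mathrm{LP}_0$. After defining $x(\xi)$ and $y(\xi)$, increase $\mathbf n$ so that it sums to one on each $\mathcal I_a$.

Each pair keeps a *virtual type* $V_a$, drawn initially and independently from $(n_i)_{i\in\mathcal I_a}$. Simulated states that preserve LP marginals have been used in other settings [14], [15]. The pairs are ranked uniformly at random, once per frame.

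In a *contest* with $\xi$, each pair independently *requests* with probability $y_{V_a}(\xi)/n_{V_a}$. The best-ranked requester *wins*, except that the last-ranked pair never wins.

1. In each interval, hold a contest. If there is a winner, schedule it and let it *jump*, using the type of its new transmission. Otherwise schedule the last-ranked pair and change no virtual type.
2. Each pair $a$ has a clock. When the clock rings, hold a simulated contest with a fresh $\xi'$. If $a$ requests and does not win, let it jump, using a type simulated from $P(\cdot|\omega')$.

A jump using type $i$ sets $V_a=i$ with probability $\min\{1,\hat Y_i/\hat b_i\}$. Otherwise the jump is *redirected*: $V_a$ is set to $j\in\mathcal I_a$ with probability proportional to $(\hat Y_j-\hat b_j)^+$. This is well defined, because $\hat Y$ and $\hat b$ have the same sum on $\mathcal I_a$.

**Theorem 4.** *For every system, this single-pending policy is an efficient scheduler with ratio $1/3$ against $\Lambda_0$.*

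*Proof:* See Appendix F.

### D. Virtual queues and general utilities

The passage to utilities is the standard one [1], [16]. Let $U$ be nonnegative, continuous, concave and componentwise nondecreasing, and let $V>0$. Start with $\mathbf Q[0]=\mathbf 0$.

In frame $\tau$, choose $\mathbf r^*[\tau]$ to maximize $VU(\mathbf r)-\mathbf Q[\tau]^T\mathbf r$ over $[0,1]^N$. Run a scheduler satisfying (1), with a fixed frame length and $\mathbf q=\mathbf Q[\tau]/\|\mathbf Q[\tau]\|_\infty$. If $\bar{\mathbf R}[\tau]$ is the average rate vector of the frame, set
$$\mathbf Q[\tau+1]=\big(\mathbf Q[\tau]-\bar{\mathbf R}[\tau]-\epsilon\mathbf 1\big)^++\mathbf r^*[\tau].$$

**Proposition 2.** *The resulting policy satisfies*
$$\liminf_{J\to\infty}U\Big(\frac1J\sum_{\tau<J}E\bar{\mathbf R}[\tau]+\epsilon\mathbf 1\Big)\ \ge\ \max_{\mathbf r\in\Lambda}U(\alpha\mathbf r)-\frac{3N}{V}.$$

*Proof:* See Appendix G.

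## V. Conclusions

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no state reduction makes the near-optimality guarantee of [1] efficient in its full generality. For pooled schedulers with the same storage, the exact limit is $1-1/e$.

Two gaps remain. For single-pending schedulers we have only placed the best ratio between $1/3$ and $1-1/e$, and for $B>1$ our two bounds do not meet. Our hard systems also use rare codewords and specially chosen mappings. They do not contradict the good behavior of the myopic policy reported in [1] for Rayleigh fading, and they leave open the complexity of scheduling with optimized precoders.

## Appendix

### A. Proof of Lemma 1

For a useful transmission, $\mathbf h_u[\kappa]\mathbf W_u=0$ and $\breve{\mathbf h}_v[\kappa]\mathbf W_u=(2\ell_vg_v,0)$. Hence only one of the three observations of $u$ depends on $\mathbf s_u$. That observation is free of interference and independent of the other two.

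If the transmission serves $u$, the observation is the first entry of $\mathbf s_u$ plus unit noise. The rate is then $\frac13\log_22$ bits, which is one unit. Otherwise the rate is zero. Slot 1 uses power at most $4$, and the other slots use at most $1$.

At most one user is served in an interval. User $u$ can be served only if it is active with a covered value of $c$, which has probability $p\gamma_u$. This proves (i).

For (ii), call the exceptional pair the *spare*. Call any other pair *correct* if its pending transmission is useful and has the assigned labels. Use the following rule.

- If some pair other than the spare is not correct, schedule it.
- If all are correct and exactly one user is active, schedule a correct pair that serves this user.
- Otherwise schedule the spare.

Each attempt to make a pair correct succeeds with probability $(1-p)^2/(2L^2)\ge1/(4L^2)$. Exactly one user is active with probability $\pi$, where $Np(1-Np)\le\pi\le Np$.

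After an initial period of finite mean, the policy earns at least one unit in each renewal cycle. The mean cycle length is at most $1/\pi+4L^2$. The sum rate is therefore at least
$$\frac{\pi}{1+4L^2\pi}\ge Np(1-Np)(1-4L^2Np)\ge(1-\eta)Np. \qquad\blacksquare$$

### B. Proof of Theorem 1

We use the theorem of Dinur and Steurer [10]: for every $\beta'>0$, it is NP-hard to approximate minimum set cover on $C$ elements within $(1-\beta')\ln C$. The final iteration follows Feige's passage from maximum coverage to set cover [9].

Suppose the scheduler exists. We may assume $\alpha=1-e^{-B}+\delta\le1$. Fix a rational $\eta\in(0,\delta/6]$.

Let $X_1,\dots,X_L\subseteq[C]$ admit a cover by $s$ sets, where $s\ge B/\eta$. Build the system of Section III-A with $N=s+2$ and $X_{uv}(\ell,\ell')=X_\ell$. Its users are identically distributed.

Outside the pair $\{1,2\}$, each user belongs to at least $s$ pairs. Its own labels in those pairs can be chosen to list the cover, so Lemma 1(ii) applies.

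Simulate one frame with $\mathbf q=\mathbf 1$ and $\epsilon=\eta Np=\eta^2/(5L^2)$. This takes expected polynomial time. Pick an interval and a user $u$ uniformly at random. Let $\gamma=\gamma_u$, and let $ts$ be the number of pending transmissions that involve $u$. Lemma 1, inequality (1) and the storage bound give
$$E\gamma\ge\alpha-2\eta,\qquad Et\le\frac{2Bm}{Ns}=\frac{B(s+1)}s\le B+\eta .$$
By concavity, $E[1-e^{-t}]\le1-e^{-B}+\eta$. So $\gamma-(1-e^{-t})$ has mean at least $\delta/2$. It is at most one, and hence it is at least $\delta/4$ with probability at least $\delta/4$.

This event can be checked. When it occurs, we have at most $ts$ sets with
$$0\le1-\gamma\le e^{-t}-\delta/4 .$$
It follows that $t\le t_0:=\ln(4/\delta)$. With $\beta=\delta/(4t_0)$, it also follows that
$$1-\gamma\le e^{-t-\delta/4}\le e^{-(1+\beta)t}.$$

Repeat the simulation until the event occurs. Select these sets, delete the elements they cover, and apply the procedure to the remaining elements, which still have a cover of size $s$. Every round deletes at least one element.

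Before the last round at least one element remains. The values of $t$ in the earlier rounds therefore sum to at most $(\ln C)/(1+\beta)$. The cover found has size at most
$$s\Big(\frac{\ln C}{1+\beta}+t_0\Big).$$
For $C$ above a constant, this is at most $(1-\beta')s\ln C$ for a fixed $\beta'>0$.

Instances with bounded $C$ or bounded optimum are solved by enumeration. Otherwise try every $s\le L$ under a polynomial time limit, and return the smallest cover found. This randomized algorithm beats the Dinur–Steurer bound with probability at least $2/3$, so $\mathrm{NP}\subseteq\mathrm{BPP}$. $\blacksquare$

### C. Proof of Theorem 2

A Label Cover instance has a simple bipartite graph on $\mathcal U\cup\mathcal J$, alphabets $\Sigma,\Sigma'$, and a map $\pi_{uj}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies the edge $uj$ if $\pi_{uj}$ sends the label of $u$ to that of $j$.

We use the following consequence of parallel repetition [11] applied to Max-3SAT-5 [9]. For every $\theta>0$ it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $\theta^3$ of the edges can be satisfied. This holds with constant alphabets, a constant degree $d_1$ on $\mathcal U$, and a constant degree $d_2\ge1/\theta$ on $\mathcal J$.

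Assume $2/e+\delta\le1$, and take a rational $\theta=\eta\in(0,\delta/8]$.

*Construction.* The users are the vertices of $\mathcal U$. A *port* of $u$ is a pair $(j,v)$, where $v\ne u$ and $j$ is adjacent to both $u$ and $v$. Each user has $d=d_1(d_2-1)$ ports. The port $(j,v)$ of $u$ and the port $(j,u)$ of $v$ form a *link*.

Put $L=|\Sigma|^d$ and $C=d^{|\Sigma|}$. Read an idle label $\ell_u$ as a map from the ports of $u$ to $\Sigma$. Read an active value $c$ as a map from $\Sigma$ to the ports of $u$. Given the labels of a transmission for $\{u,v\}$, call its link through $j$ *consistent* if
$$\pi_{uj}(\ell_u(j,v))=\pi_{vj}(\ell_v(j,u)).$$
Let $X_{uv}(\ell_u,\ell_v)$ consist of those $c$ such that $c(\ell_u(j,v))=(j,v)$ for some $j$ whose link is consistent. Since $C$ and $L$ are constants, each user has constantly many possible estimates.

*Satisfiable instances.* Let every $\ell_u$ be constant, with value the satisfying label $\sigma_u$. All links are then consistent, and every $c$ is covered through the port $c(\sigma_u)$.

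We may assume $N>d+1$, so some two users have no common neighbor and can form the spare. By Lemma 1(ii), the optimum is at least $(1-\theta)Np$.

*Instances of value at most $\theta^3$.* Consider any state with one pending transmission per pair. Treat the links of transmissions that are not useful as inconsistent. We claim that
$$\frac1N\sum_u\gamma_u\le\frac2e+3\theta. \tag{6}$$

Let $x_{u\sigma}$ be the fraction of the ports of $u$ that lie on consistent links and carry the symbol $\sigma$. Then $\sum_\sigma x_{u\sigma}\le1$. The values $c(\sigma)$ are independent uniform ports, so
$$\gamma_u=1-\prod_\sigma(1-x_{u\sigma}).$$
Call $\sigma$ *popular* at $u$ if $x_{u\sigma}\ge\theta$, and call the ports counted in such an $x_{u\sigma}$ popular too. Let $x_u$ be the fraction of the ports of $u$ that are popular.

The popular factors have product at least $1-x_u$. Since $1-x\ge e^{-x-x^2}$ on $[0,1/2]$, the other factors have product at least $e^{-(1-x_u)-\theta}$. Hence
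$$\gamma_u\le G(x_u)+\theta,\qquad G(x)=1-(1-x)e^{x-1}. \tag{7}$$
As $G'(x)=xe^{x-1}$, the function $G$ is increasing, convex and 1-Lipschitz on $[0,1]$. Its integral over $[0,1]$ is $2/e$.

Let $\rho$ be the fraction of links with two popular ports. Give each $u$ a uniformly random popular symbol, or an arbitrary symbol if it has none. Give each $j$ the projected symbol of a uniformly random neighbor. A user has at most $1/\theta$ popular symbols, so the expected fraction of satisfied edges is at least $\rho\theta^2$. Thus $\rho\le\theta$.

For an edge $uj$, consider the $d_2-1$ ports of $u$ through $j$. Let $x'_{uj}$ be the fraction of them that are popular while the opposite port is not. By the Lipschitz property and Jensen's inequality,
$$\operatorname{avg}_u G(x_u)\le\rho+\operatorname{avg}_{uj}G(x'_{uj}). \tag{8}$$

Fix $j$. Each link through $j$ is now counted by at most one of its users. Any $r$ neighbors of $j$ touch $\sum_{i=1}^r(d_2-i)$ such links. The sum of their values $x'_{uj}$ is therefore at most $\sum_{i=1}^r(d_2-i)/(d_2-1)$.

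The Tomić–Weyl inequality states that if one decreasing sequence has all partial sums at most those of another, then every increasing convex function has a sum on the first no larger than on the second. It gives
$$\frac1{d_2}\sum_{u\sim j}G(x'_{uj})\le\frac1{d_2}\sum_{i=0}^{d_2-1}G\Big(\frac i{d_2-1}\Big)\le\frac2e+\frac1{d_2}.$$
The last step uses $i/(d_2-1)\in[i/d_2,(i+1)/d_2]$. Together with (7) and (8), this proves (6).

*Conclusion.* By Lemma 1(i), the optimum in the second case is at most $(2/e+3\theta)Np$. This is less than $(2/e+\delta)(1-\theta)Np$, which proves the NP-hardness claim.

Now simulate a scheduler of ratio $2/e+\delta$ with $\epsilon=\theta Np$, and inspect a uniformly random interval. On a satisfiable instance, the left side of (6) has mean at least $2/e+\delta-2\theta\ge2/e+6\theta$. So (6) fails with probability at least $3\theta$. On an instance of the second kind it never fails. Repetition distinguishes the two cases. $\blacksquare$

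### D. Proofs of Lemmas 2 and 3

*Lemma 2.* Given a policy, take time averages of three probabilities:

- that at least one transmission of type $i$ is pending;
- that a transmission is started for $a$, given $\omega[k]=\omega$;
- that type $i$ is resolved, given $\omega[k]=\omega$.

Pass to a subsequence along which they converge, and call the limits $n_i$, $x_a(\omega)$ and $y_i(\omega)$. Since $\omega[k]$ is independent of $S[k]$, we have $y_i(\omega)\le n_i$. The other constraints follow from the definitions of the two policy classes.

Apart from the initial ones, a transmission must be started before it is resolved. Hence $Y_i\le b_i$, and (3) equals the weighted throughput. The bound passes to closed convex hulls. $\blacksquare$

*Lemma 3.* The function $\hat F$ is defined on all of $[0,1]^K$. We need three facts.

First, evaluate an optimal solution $(\mathbf n^*,x^*,y^*)$ at the samples. Each $\hat Y_i-\hat b_i$ is an average of $M$ independent variables in $[-1,1]$. Hence $E\hat F(\mathbf n^*)\ge\mathrm{LP}-K/\sqrt M$.

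Second, if $\mathbf n'\le\mathbf n$, then $\hat F(\mathbf n')\ge\hat F(\mathbf n)-2\|\mathbf n-\mathbf n'\|_1$. To see this, replace $y_i$ by $\min\{y_i,n_i'\}$ and, in $\mathrm{LP}_0$, reduce $x$ accordingly. The reward term and $\sum_i\hat b_i$ each fall by at most $\|\mathbf n-\mathbf n'\|_1$.

Third, changing one sample changes $\hat F(\mathbf n)$ by at most $2/M$. The old decisions remain feasible, their reward falls by at most $1/M$, and their penalty rises by at most $1/M$. The bounded-differences inequality [18] then gives
$$Ee^{\lambda(\hat F(\mathbf n)-F(\mathbf n))}\le e^{\lambda^2/(2M)} .$$
On the grid $\{0,1/H,\dots,1\}^K$ it follows that
$$E\max_{\mathbf n}\big(\hat F(\mathbf n)-F(\mathbf n)\big)\le\sqrt{2K\ln(H+1)/M}.$$

Now draw one list, maximize $\hat F$ over feasible $\mathbf n$ by linear programming, and round the maximizer down to the grid. The result is feasible and satisfies
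$$E\,F(\mathbf n)\ge\mathrm{LP}-\frac K{\sqrt M}-\frac{2K}H-\sqrt{\frac{2K\ln(H+1)}M}.$$
Take $H=\lceil6K/\epsilon\rceil$, and then a polynomial $M$ that makes each of the other two errors at most $\epsilon/3$. $\blacksquare$

### E. Proofs of Proposition 1 and Theorem 3

*Proposition 1.* The mean count $\nu_i(t)$ solves $\nu_i'=Y_i-\mu_i\nu_i$ with $\nu_i(0)=0$. This gives the claim on means.

For the inequality we compare generators, as in the classical comparison of exclusion processes with independent particles [13]. Let $\mathcal L$ be the generator of $S_t$, and let
$$\mathcal L^\circ f(S)=\sum_iY_i\,[f(S+i)-f(S)]+\sum_{j\in S}\mu_j\,[f(S-j)-f(S)].$$
This generates independent infinite-server queues. Their law at time $t$, started empty, is that of $S_t^\circ$.

The two generators have the same entry and departure rates. They differ only through intervals in which some $i$ enters and some $j$ leaves together. If $r_{ij}(S)\ge0$ is the rate of that event, then
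$$(\mathcal L-\mathcal L^\circ)f(S)=\sum_i\sum_{j\in S}r_{ij}(S)\big[f(S-j+i)-f(S-j)-f(S+i)+f(S)\big]. \tag{9}$$
This is nonnegative when $f$ has diminishing returns.

The semigroup $\mathcal P^\circ_t$ of $\mathcal L^\circ$ preserves diminishing returns. Indeed, items survive independently. The second difference of $\mathcal P_t^\circ f$ in directions $i,j$ is therefore $e^{-(\mu_i+\mu_j)t}$ times an average of second differences of $f$.

Dynkin's formula and (9) now give
$$Ef(S_t)-Ef(S_t^\circ)=\int_0^tE\big[(\mathcal L-\mathcal L^\circ)\mathcal P^\circ_{t-s}f(S_s)\big]\,ds\ \ge\ 0 .$$
The formula applies because $f$ is bounded, the jump rates are at most $1+|S|$, and $|S_s|$ is at most the Poisson number of intervals up to time $t$. $\blacksquare$

*Theorem 3.* Let $\epsilon\le1/4$, and compute $\mathbf n$ with budget $D'=(1-2\epsilon)D$. Scaling all variables shows that $\mathrm{LP}(D')\ge\mathrm{LP}(D)-2\epsilon$. Condition on $\mathbf n$.

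In state $S$, the expected weighted rate of an interval is
$$W(S)=E_\xi\int_0^1\min\Big\{1,\sum_{j\in S:\,w_j>\theta}c_j(\xi)\Big\}\,d\theta .$$
The integrand is a concave function of a linear form with nonnegative coefficients. So $W$ has diminishing returns, and Proposition 1 gives $EW(S_t)\ge EW(S_t^\circ)$.

Fix $\xi$ and $\theta$. Retain each item of $S^\circ_t$ whose type has $w_i>\theta$, independently with probability $y_i(\xi)/n_i$. The number $Z$ retained is Poisson with mean $B\lambda$, where
$$\lambda=\sum_{i:\,w_i>\theta}y_i(\xi)(1-e^{-\mu_it})\le1 .$$
The linear form in the integrand equals $E[Z/B\mid S_t^\circ]$. By Jensen's inequality, the integrand has mean at least $\varphi(\lambda)=E\min\{1,Z/B\}$.

We have $\varphi(0)=0$, and $\varphi'(\lambda)=\Pr(Z\le B-1)$ is decreasing. At $\lambda=1$, telescoping gives $E(B-Z)^+=B\Pr(Z=B)$, so $\varphi(1)=\alpha_B$. Thus $\varphi(\lambda)\ge\alpha_B\lambda$.

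The penalty in (5) is zero here. Averaging over $\theta$ and $\xi$ therefore yields
$$EW(S_t)\ge\alpha_B\Big(F(\mathbf n)-\sum_iY_ie^{-\mu_it}\Big).$$
The last sum has integral at most $B\sum_in_i\le BK$ over $t\ge0$. So the expected reward in virtual time $[0,T]$ is at least $\alpha_BTF(\mathbf n)-BK$.

The expected excess over $T$ of the number of intervals in $[0,T]$ is at most $\sqrt T$, and each reward lies in $[0,1]$. By Lemmas 2 and 3, the mean reward per interval over the first $T$ intervals is at least
$$\alpha_B\max_{\Lambda(D)}\mathbf q^T\mathbf r-3\epsilon-\frac{BK}T-\frac1{\sqrt T}.$$

For the storage, Proposition 1 gives $E|S_t|\le BD'$. The sum of $|S[k]|$ over the intervals in $[0,(1+\epsilon)T]$ thus has mean at most $(1+\epsilon)TBD'\le(1-\epsilon)TBD$.

By the Poisson tail bound, this window has fewer than $T$ intervals with probability at most $e^{-\epsilon^2T/4}$. Also $\sum_{k<T}|S[k]|\le T^2$ always. The storage of the frame is therefore at most
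$$(1-\epsilon)BD+Te^{-\epsilon^2T/4}.$$

A polynomial $T$ makes this at most $BD$ and makes the total loss in reward at most $4\epsilon$. Each interval and each clock ring needs one LP of polynomial size, and the expected number of rings is at most $T^2$. Rescaling $\epsilon$ gives (1). The lower bound on $\alpha_B$ is Stirling's inequality. $\blacksquare$

### F. Proof of Theorem 4

Condition on $\mathbf n$, and let $F$ be the value in (5) before $\mathbf n$ was increased. Call a jump *real* if it occurs under rule 1.

For a pair $a$, rule 1 supplies the contests that $a$ wins. Rule 2 supplies, from the same distribution and at the same rate, the contests in which $a$ requests and does not win.

The jumps and their contests therefore have the same law as in the following process. Each pair has an independent rate-one clock. At each ring it holds a fresh contest and jumps if it requests. The jump is declared real if the pair wins.

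In this description, the trajectories of the virtual types are independent of each other and of the ranking.

They are also stationary. Suppose $V_a$ has law $(n_i)_{i\in\mathcal I_a}$ before a ring, and condition on the list. By (4), the probability of jumping from $i$ is $\hat Y_i$. The probability of jumping to $i$ is
$$\min\{\hat b_i,\hat Y_i\}+(\hat Y_i-\hat b_i)^+=\hat Y_i .$$

Give a jump from virtual type $i$ the weight $w_i(\omega)$. Call a jump *good* if the same pair has jumped before and its previous jump was not redirected.

The expected total weight of the jumps in $[0,T]$ is $T\,E\sum_iw_iy_i$. The expected number of redirections is
$$T\,E\sum_i(\hat b_i-\hat Y_i)^+=T\,E\sum_i(\hat Y_i-\hat b_i)^+ .$$
Weights are at most one, so by (5) the good jumps have expected total weight at least $TF-m$.

Suppose a good jump and the preceding jump of its pair are both real. Then the pair is not ranked last, so it was not scheduled between them. Its actual pending type equals its virtual type, and the weight is earned.

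It remains to bound the probability that both jumps are real. Condition on the whole trajectory of $a$, including the values $\xi,\xi'$ in the two contests. Let $O$ be the number of other pairs that request in at least one of them. By independence, stationarity and (2),
$$EO\le\sum_{a'\ne a}\big(x_{a'}(\xi)+x_{a'}(\xi')\big)\le2 .$$

The ranking is independent of all requests. Pair $a$ wins both contests with probability $1/(O+1)$ if $O\ge1$, and with probability $1-1/m\ge1/2$ if $O=0$. In both cases this is at least $(6-O)/12$, since $(O-2)(O-3)\ge0$ for integers. Its mean is therefore at least $1/3$.

The expected reward in $[0,T]$ is thus at least $(TF-m)/3$. As in Appendix E, restricting to the first $T$ intervals costs at most $\sqrt T$. The expected number of clock rings in the frame is at most $mT$. Lemmas 2 and 3, with a polynomial $T$ and a rescaled $\epsilon$, give (1). $\blacksquare$

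### G. Proof of Proposition 2

Fix $\mathbf r\in\Lambda$ and write $\mathbf Q=\mathbf Q[\tau]$. By (1),
$$E\big[\mathbf Q^T(\bar{\mathbf R}[\tau]+\epsilon\mathbf 1)\mid\text{past}\big]\ge\alpha\mathbf Q^T\mathbf r .$$
Square the queue update and use the choice of $\mathbf r^*[\tau]$. This gives
$$\tfrac12E\big[\|\mathbf Q[\tau+1]\|^2-\|\mathbf Q\|^2\mid\text{past}\big]\le3N+\mathbf Q^T(\mathbf r^*[\tau]-\alpha\mathbf r)\le3N+V\big(U(\mathbf r^*[\tau])-U(\alpha\mathbf r)\big).$$
Summing over $\tau<J$ shows that $E\|\mathbf Q[J]\|^2=O(J)$ and that
$$\frac1J\sum_{\tau<J}EU(\mathbf r^*[\tau])\ge U(\alpha\mathbf r)-\frac{3N}V .$$
The update also gives, componentwise,
$$\frac1J\sum_{\tau<J}E\mathbf r^*[\tau]\le\frac1J\sum_{\tau<J}E\bar{\mathbf R}[\tau]+\epsilon\mathbf 1+\frac{E\mathbf Q[J]}J .$$
The last term tends to zero. Concavity, monotonicity and continuity of $U$ finish the proof. $\blacksquare$
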